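# Robustness of Ferguson's Bayes Estimator When the Center of Symmetry Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hannum and Hollander compared Ferguson's estimator of a distribution function with the Bayes estimator under Dalal's invariant Dirichlet prior, for reflection of the line about a known center. We make the comparison for every nontrivial finite orthogonal group acting on $\mathbb R^\ell$ about an unknown center, assuming that the base measure has a density and the known-center Bayes risk is positive. The ratio of the two risks equals an explicit rational function of the sample size $n$, up to an exponentially small remainder. We find the exact exponential rate when the base measure and the prior of the center have positive densities and the weight in the loss has full support. For central symmetry the remainder is then asymptotic to an explicit multiple of $n^{-a}(\varphi/2)^n$, where $a$ is the prior mass and $\varphi$ is the golden ratio. For every other group the rate is determined by how far two orbits can overlap, and is at most $2/3$.

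*Key words and phrases:* Invariant Dirichlet process; unknown center; Bayes risk; Ferguson's estimator.

## 1. Introduction and Summary

The Bayes estimator of Ferguson (1973) makes no use of symmetry in the distribution function (df) being estimated. Dalal (1979a) constructed priors carried by the distributions invariant under a finite group $G$ and found the corresponding estimator. Hannum and Hollander (1981, Theorem 4.2) studied the ratio $E_n$ of the risks of these two estimators under Dalal's prior, for reflection of the line about a known point. Later work with a specified group includes Yamato (1986) on estimable parameters and Hosseini and Zarepour (2018) on spherical symmetry.

A prior on the center was introduced by Dalal (1979b), and the resulting estimates of location were studied by Doss (1984) and by Diaconis and Freedman (1986). The observation that the posterior of the center has atoms at midpoints of pairs of observations belongs to that literature, and it underlies Section 4. Lo (1985) treats estimation of a symmetric df with unknown center from the minimax point of view. We know of no earlier evaluation of the Bayes risk for the df when the center is unknown.

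We extend the theorem of Hannum and Hollander to unknown centers, to all dimensions, and to all finite orthogonal groups. The base measure is assumed to have a density. The main task is to evaluate $\Delta_n$, the increase in Bayes risk caused by not knowing the center. Our upper bounds hold for any prior on the center. The matching lower bounds use the positivity condition (P) of Section 2.

In Section 3 we treat every group $G\ne\{\pm I\}$ and show under (P) that
$$\Delta_n^{1/n}\to\kappa(G)/|G|\le 2/3 .$$
Here $\kappa(G)$ is the largest number of points that a generic orbit shares with an orbit about a different center. For these groups the polynomial factor is bounded on both sides but not determined.

In Section 4 we treat $G=\{\pm I\}$, the case of Hannum and Hollander, which is exceptional. Under (P),
$$\Delta_n\sim C\,n^{-a-1}(\varphi/2)^n,\qquad \varphi=(1+\sqrt5)/2,$$
with an explicit $C>0$.

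Section 5 contains the resulting theorem on $E_n$. It shows that the whole gain from symmetry is available without knowledge of the center, apart from an exponentially small term. It also shows, under (P), that the conclusion $E_n\to1$ as $a\to\infty$ does not survive. These are statements about Bayes risk. They depend on the discreteness of the prior's realizations, and say nothing about sampling from a fixed continuous df.

Section 2 sets out the model and the elementary risk identities.

## 2. The $G$-Invariant Dirichlet Process with Unknown Center

Let $G$ be a group of $k\ge2$ orthogonal transformations of $\mathbb R^\ell$. It acts about a center $\theta$ by $x\mapsto\theta+g(x-\theta)$. This action is unchanged when a vector fixed by all of $G$ is added to $\theta$. We therefore take centers in the orthogonal complement $U\neq\{0\}$ of the space of such vectors.

Let $a>0$, let $F_0$ be a df with a $G$-invariant density $f$, and let $\nu$ be a probability measure on $U$.

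**DEFINITION 2.1.** Let $\mu\sim\nu$, and let $Q$ be an independent Dirichlet process with parameter $aF_0$. Given $(\mu,Q)$, let $F$ be the df of $\mu+\sigma\xi$, where $\xi\sim Q$ and $\sigma$ is independent and uniform on $G$. Let $X_1,\dots,X_n$ be a sample from $F$.

By Theorem 2.2 of Hannum and Hollander (1981), given $\mu$ the df $F$ is Dalal's invariant process about $\mu$ with parameter $aF_0(\cdot-\mu)$.

The loss is $\|\hat F-F\|^2=\int(\hat F-F)^2\,dW$, and $R(\hat F)=E\|\hat F-F\|^2$. We normalize $W$ to be a probability measure, so any two df's are at distance at most $1$. Some results use the following condition.

**(P)** The density $f$ is positive, $\nu$ has a positive density on $U$ (also written $\nu$), and $W$ has support $\mathbb R^\ell$.

Under (P), distinct df's are at positive distance, because by right continuity they differ on an open set.

Write $(a)_n=a(a+1)\cdots(a+n-1)$. The standard description of a Dirichlet sample gives the following representation.

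**LEMMA 2.2** (Blackwell and MacQueen, 1973; Antoniak, 1974). *The pair $(\mu,X)$ can be generated from these independent ingredients: $\mu\sim\nu$; i.i.d. $Z_1,Z_2,\dots\sim F_0$; i.i.d. uniform labels $\sigma_1,\dots,\sigma_n\in G$; and a random partition $\mathcal P$ of $\{1,\dots,n\}$. A given partition with $K$ blocks of sizes $m_1,\dots,m_K$ has probability*
$$a^K\prod_j\Gamma(m_j)\big/(a)_n, \tag{2.1}$$
*and $X_i=\mu+\sigma_iZ_j$ when $i$ lies in the $j$th block.*

Since (2.1) sums to one for every $a$, we have $E x^K=(ax)_n/(a)_n$ for $x>0$.

Let $\delta_x$ be the df of the point mass at $x$. Put $O_\theta(x)=k^{-1}\sum_g\delta_{\theta+g(x-\theta)}$, and let $H=EF_0(\cdot-\mu)$ be the prior mean of $F$. Ferguson's estimator, and Dalal's estimator about $\theta$, are
$$\tilde F_n=\frac{aH+\sum_i\delta_{X_i}}{a+n},\qquad D_\theta=\frac{aF_0(\cdot-\theta)+\sum_iO_\theta(X_i)}{a+n}.$$
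By Dalal (1979a), $D_\mu=E[F\mid\mu,X]$. Hence the Bayes estimator is $F_n^*=E[D_\mu\mid X]$. Define
$$\Delta_n=E\|F_n^*-D_\mu\|^2=\min_{\hat F}E\|\hat F-D_\mu\|^2 ,$$
where the minimum is over estimators based on $X$ alone. Taking $\hat F=D_{\hat\mu}$ gives, for every estimator $\hat\mu$,
$$\Delta_n\le\Pr(\hat\mu\ne\mu). \tag{2.2}$$

Finally, define three constants which depend on neither $a$ nor $n$:
$$A=E\|O_\mu(X_1)-F_0(\cdot-\mu)\|^2,\quad B=E\|\delta_{X_1}-O_\mu(X_1)\|^2,\quad M=E\|F_0(\cdot-\mu)-H\|^2 .$$
Under (P) we have $A>0$, since $O_\mu(X_1)$ is discrete and $F_0$ is not.

**LEMMA 2.3.** *With $R_n^0=aA/\{(a+1)(a+n)\}$,*
$$R(F_n^*)=R_n^0+\Delta_n,\qquad R(\tilde F_n)=R_n^0+\frac{nB+a^2M}{(a+n)^2}.$$

PROOF. For bounded $u$, $\operatorname{Var}\int u\,dQ=\operatorname{Var}_{F_0}(u)/(a+1)$ (Ferguson, 1973). Thus $E\|F-F_0(\cdot-\mu)\|^2=A/(a+1)$. Given $(\mu,Q)$, the $O_\mu(X_i)$ are i.i.d. with mean $F$, so $E\|O_\mu(X_1)-F\|^2=aA/(a+1)$. It follows that
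$$E\|D_\mu-F\|^2=\frac{a^2A+naA}{(a+1)(a+n)^2}=R_n^0 .$$
By orthogonality, $R(\hat F)=R_n^0+E\|\hat F-D_\mu\|^2$ for every estimator $\hat F$. This gives the first identity. The second follows because the $\delta_{X_i}-O_\mu(X_i)$ are i.i.d. with mean zero given $(\mu,Q)$. ∎

## 3. Bayesian Estimation under a General Finite Group

**DEFINITION 3.1.** The overlap number $\kappa=\kappa(G)$ is the largest $m$ for which
$$g_i=S+\gamma_iT,\qquad i=1,\dots,m, \tag{3.1}$$
holds with distinct $g_i\in G$, some $\gamma_i\in G$, a nonzero linear map $S:\mathbb R^\ell\to U$, and a linear map $T:\mathbb R^\ell\to\mathbb R^\ell$.

The $\gamma_i$ in (3.1) are necessarily distinct. Taking $g_1=\gamma_1=I$ and $T=I-S$ shows that $\kappa\ge1$.

**LEMMA 3.2.** *Consider a homogeneous linear system in $(z,v,w)\in\mathbb R^N\times U\times\mathbb R^\ell$. Suppose it has a solution with $v\ne0$ for a set of $z$ of positive Lebesgue measure. Then there are linear maps $v(z)\not\equiv0$ and $w(z)$ which solve it for every $z$.*

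PROOF. The solution space projects onto $\mathbb R^N$, so the projection has a linear right inverse. Suppose its $v$-component vanishes identically. Subtracting it from a solution with $v\neq0$ gives a solution $(0,v_0,w_0)$ with $v_0\ne0$. Add $\lambda(z)(0,v_0,w_0)$ to the right inverse, where $\lambda$ is a nonzero linear functional. ∎

Consequently, for almost every $z$, $\kappa$ is the largest size of $Gz\cap(v+Gw)$ over $v\in U\setminus\{0\}$ and $w\in\mathbb R^\ell$.

**LEMMA 3.3.**

*(i) $\kappa\le2k/3$.*

*(ii) If $U=\mathbb R^\ell$ and $G\ne\{\pm I\}$, then $\kappa\ge2$.*

*(iii) In (3.1) with $m=\kappa$, the map $T$ can be chosen invertible.*

PROOF. (i) Take (3.1) with $m=\kappa$. Choose $z$ with $v=Sz\ne0$ and with the points $gz$, $g\in G$, distinct. Put $w=Tz$. The set $Y=\{g_iz\}$ has $\kappa$ points and lies in $Gz\cap(v+Gw)$. Both $|y|$ and $|y-v|$ are constant on $Y$, and hence so is $\langle y,v\rangle$.

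Choose $\gamma\in G$ with $\gamma v\ne v$. The map $y\mapsto\gamma y$ permutes $Gz$, so it sends at least $2\kappa-k$ points of $Y$ into $Y$. The same holds for $y\mapsto v+\gamma(y-v)$, which permutes $v+Gw$. No point is sent into $Y$ by both maps, since its two images differ by $v-\gamma v$ and
$$\langle v-\gamma v,v\rangle=\tfrac12|v-\gamma v|^2>0 .$$
Thus $2(2\kappa-k)\le\kappa$.

(ii) Take $g\in G\setminus\{\pm I\}$, $S=I+g$ and $T=-I$. Then $I=S+gT$ and $g=S+T$.

(iii) Suppose $Tz_0=0$ with $z_0\ne0$. Then $g_iz_0=v_0$ for all $i$, where $v_0=Sz_0\in U\setminus\{0\}$. Choose a nonzero linear functional $\lambda$ with $\lambda(z_0)\ne1$. Then (3.1) also holds with $\gamma_i$ replaced by $g_i$, $S$ by $\lambda(\cdot)v_0$, and $T$ by the invertible map $I-\lambda(\cdot)z_0$. ∎

**THEOREM 3.4.** *Let $G\ne\{\pm I\}$ and $b=\binom k\kappa$.*

*(i) For every $\nu$ and every $n\geq1$,*
$$\Delta_n\le\frac{(ab)_n}{(a)_n}\Big(\frac\kappa k\Big)^n .$$

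*(ii) Under (P), $\liminf_n n^a(k/\kappa)^n\Delta_n>0$. Hence $\Delta_n^{1/n}\to\kappa/k$.*

PROOF. (i) We claim that almost surely no orbit about a center $\theta\ne\mu$ contains $\kappa+1$ distinct sample values.

Condition on $\mu$, $\mathcal P$ and the labels, and suppose the claim fails. Then there are $\kappa+1$ distinct pairs $(g_i,j_i)$ and elements $\gamma_i\in G$ such that the system
$$g_iz_{j_i}=v+\gamma_iw,\qquad i=1,\dots,\kappa+1,$$
has a solution with $v\in U\setminus\{0\}$ for a set of $(z_1,\dots,z_K)$ of positive measure. Lemma 3.2 supplies a solution $v=\sum S_jz_j$, $w=\sum T_jz_j$ in which not all $S_j$ vanish. Comparing coefficients gives
$$S_j+\gamma_iT_j=g_i\,1\{j=j_i\}\qquad\text{for all }i,j. \tag{3.2}$$
In particular $\gamma_i$ determines $(g_i,j_i)$, so the $\gamma_i$ are distinct.

Suppose first that all the $j_i$ are equal, say to $1$. Then the $g_i$ are distinct. If $S_1\ne0$, then (3.2) with $j=1$ contradicts the definition of $\kappa$. If $S_1=0$, choose $j$ with $S_j\ne0$ and add the equations for $1$ and $j$. This gives $g_i=S_j+\gamma_i(T_1+T_j)$, again a contradiction.

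Suppose next, after renumbering, that $j_1=1$ and $j_2=2$. Then $(\gamma_1-\gamma_2)T_1=g_1$, so both factors are invertible. Since $\gamma_1-\gamma_2$ annihilates $U^\perp$, we get $U=\mathbb R^\ell$, and Lemma 3.3(ii) gives $\kappa\ge2$. On the other hand, every $i$ with $j_i\ne1$ has $\gamma_i=-S_1T_1^{-1}$, so there is at most one such $i$. Likewise at most one $i$ has $j_i\ne2$. Hence $\kappa+1\le2$, a contradiction. This proves the claim.

Let $\hat\mu$ be the center having $\kappa+1$ distinct sample values in one orbit, if there is exactly one such center, and let $\hat\mu=0$ otherwise. By the claim, $\hat\mu=\mu$ almost surely when some block of $\mathcal P$ carries more than $\kappa$ distinct labels. A block of size $m$ carries at most $\kappa$ labels with probability at most $b(\kappa/k)^m$. Therefore $\Pr(\hat\mu\ne\mu)\le(\kappa/k)^nEb^K$, and (2.2) gives (i).

(ii) We use Le Cam's two-point argument. Take (3.1) with $m=\kappa$ and $T$ invertible. For $\omega\in\{1,\dots,\kappa\}^n$, let $x^\omega=x^\omega(\theta,z)$ be the sample with entries
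$$\theta+g_{\omega_i}z=(\theta+Sz)+\gamma_{\omega_i}Tz .$$
Put $u_0=\nu(\theta)f(z)$ and $u_1=\nu(\theta+Sz)f(Tz)|\det T|$.

Restrict the expectation defining $\Delta_n$ to the event that $K=1$ and all labels are among the $g_i$. This gives
$$\Delta_n\ge\Pr(K=1)k^{-n}\sum_\omega\iint\|F_n^*(x^\omega)-D_\theta(x^\omega)\|^2u_0\,d\theta\,dz .$$
Now use the labels $\gamma_i$ instead, and change variables by $(\theta,z)\mapsto(\theta+Sz,Tz)$. The same inequality results, with $D_{\theta+Sz}$ and $u_1$ in place of $D_\theta$ and $u_0$. Neither $D_\theta(x^\omega)$ nor $D_{\theta+Sz}(x^\omega)$ depends on $\omega$. Adding the two inequalities therefore yields
$$\Delta_n\ge\tfrac14\Pr(K=1)\Big(\frac\kappa k\Big)^n\iint\|D_\theta-D_{\theta+Sz}\|^2\min(u_0,u_1)\,d\theta\,dz .$$

As $n\to\infty$, the two df's converge uniformly to those of the uniform laws on $\theta+Gz$ and on $\theta+Sz+GTz$. The means of these laws have $U$-components $\theta$ and $\theta+Sz$, which differ for almost every $z$. By (P) and Fatou's lemma, the integral has a positive lower limit. Finally, $\Pr(K=1)=a\Gamma(n)/(a)_n\sim\Gamma(a+1)n^{-a}$, while the factor $(ab)_n/(a)_n$ in (i) is $O(n^{a(b-1)})$. ∎

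## 4. Bayesian Estimation of a Centrally Symmetric Distribution

Let $G=\{\pm I\}$, so that $U=\mathbb R^\ell$ and $\kappa/k=1/2$. Here the rate is larger than $\kappa/k$. The samples responsible have three frequent values, and leave it uncertain whether the second or the third is the mirror image of the first.

Put $q=(5-\sqrt5)/10$. Then
$$q(1-q)=\tfrac15,\qquad \frac{1-q}{1-2q}=\varphi,\qquad \frac{1-q}{q}=\varphi^2,\qquad q<\tfrac13 .$$
For $y=(y_1,\dots,y_J)\in(\mathbb R^\ell)^J$ and a pair $e=\{i,i'\}$, put $\mu_e=(y_i+y_{i'})/2$. When $\nu$ has a density, define the probability density
$$h_e(y)=2^{-\ell}\nu(\mu_e)\,f\Big(\frac{y_i-y_{i'}}2\Big)\prod_{l\notin e}f(y_l-\mu_e).$$
Define also
$$\Lambda(y)=\tfrac14\big\|(1-2q)(\delta_{y_2}-\delta_{y_3})+q(\delta_{y_1+y_2-y_3}-\delta_{y_1-y_2+y_3})\big\|^2,$$
$$\Psi(u,u')=\sum_{d\in\mathbb Z}\frac{uu'}{\varphi^du+\varphi^{-d}u'} ,$$
with the convention $0/0=0$.

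**LEMMA 4.1.** *For each $\varepsilon>0$, the sum of $\binom{N-m}m$ over $0\le m\le N/2$ with $|m/N-q|>\varepsilon$ is $O(\beta^N)$ for some $\beta<\varphi$. For each fixed $d\ge0$,*
$$\sum_{1\le m<N/2}\binom{N-m}m\frac1{(N-m)(m+d)}\sim\frac{\sqrt5\,\varphi^{N+1}}{N^2}.$$

PROOF. The entropy bound for binomial coefficients gives $\binom{N-m}m\le e^{N\psi(m/N)}$, where
$$\psi(x)=(1-x)\log(1-x)-x\log x-(1-2x)\log(1-2x).$$
The derivative $\psi'(x)=\log\{(1-2x)^2/(x(1-x))\}$ is strictly decreasing on $(0,\frac12)$ and vanishes at $q$. Also $\psi(q)=\log\varphi$. This proves the first assertion.

The full sum $\sum_m\binom{N-m}m$ is the $(N+1)$st Fibonacci number, which is asymptotic to $\varphi^{N+1}/\sqrt5$. When $m/N\to q$ we have $(N-m)(m+d)\sim N^2/5$. The second assertion follows. ∎

**THEOREM 4.2.** *Let $G=\{\pm I\}$.*

*(i) For every $\nu$ and every $n\ge1$, $\Delta_n\le c(a)\,n^{-a-1}(\varphi/2)^n$, where $c(a)$ depends only on $a$.*

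*(ii) If $\nu$ has a density, then $n^{a+1}(2/\varphi)^n\Delta_n$ converges to the finite limit*
$$C=2\sqrt5\,\varphi\,a^2\Gamma(a)\sum_{j=0}^\infty\frac{(4a\log\varphi)^j}{j!}\int_{(\mathbb R^\ell)^{j+3}}\Psi(h_{12},h_{13})\,\Lambda\,dy. \tag{4.1}$$
*Under (P), $C>0$.*

PROOF. *Step 1: reduction to one reflected pair.* Let $\tau$ be the number of blocks of $\mathcal P$ that carry both signs. The distinct sample values have the form $\mu\pm Z_j$. A relation $y+y'=y''+y'''$ among four of them has probability zero unless it is an identity in the $Z_j$. It is an identity only when each side is a pair $\mu+Z_j,\ \mu-Z_j$.

Thus, almost surely, $\tau\ge2$ exactly when two disjoint pairs of distinct values share a midpoint, and that midpoint is then $\mu$. Let $\hat\mu$ be this midpoint when it exists. Otherwise let $\hat\mu$ be the midpoint of the two most frequent values, breaking ties by order of appearance. If there is only one value, take $\hat\mu=X_1$.

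We shall also use
$$\Pr(\tau=0)=E2^{K-n}=2^{-n}(2a)_n/(a)_n=O(n^a2^{-n}). \tag{4.2}$$

*Step 2: the probabilities of the pairings.* Let $\mathcal Q$ be the partition of $\{1,\dots,n\}$ by equality of the $X_i$. Rank its $J$ blocks by size, $n_1\ge\dots\ge n_J$, with the same rule for ties. Let $y_1,\dots,y_J$ be the corresponding values.

When $\tau=1$, the partition $\mathcal P$ arises from $\mathcal Q$ by merging one pair $e=\{i,i'\}$ of blocks. Each of the $J-1$ blocks of $\mathcal P$ then admits two assignments of signs. By (2.1), the probability of $(\mathcal Q,e)$ is
$$P_e=\frac{2^{-n}(2a)^{J-1}\prod_l\Gamma(n_l)}{(a)_n\,\mathrm{Be}(n_i,n_{i'})}, \tag{4.3}$$
where $\mathrm{Be}$ is the beta function. This function decreases in each argument, so $P_e\le P_{13}$ for all $e\ne\{1,2\}$. Consequently
$$\Pr(\hat\mu\ne\mu)\le\Pr(\tau=0)+\sum_{\mathcal Q:\,J\ge3}J^2P_{13}. \tag{4.4}$$

*Step 3: summation over partitions.* Write $n_3=m$, $n_2=m+d$ and $j=J-3$. List the remaining blocks in any of their $j!$ orders, with sizes $r=(r_1,\dots,r_j)$. Put $|r|=\sum r_l$ and $N=n-d-|r|$, so that $n_1=N-2m$.

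There are $n!/(n_1!\,n_2!\,n_3!\prod r_l!)$ ordered partitions with these sizes. Multiplying this number by $P_{13}/j!$ gives
$$t(m,d,r)=\frac{2^{-n}n!}{(a)_n}\,\frac{(2a)^{j+2}}{j!\prod r_l}\,\binom{N-m}m\frac1{(N-m)(m+d)}.$$
Hence, for any function $\Phi$ of the block sizes,
$$\sum_{\mathcal Q:\,J\ge3}P_{13}\Phi=\sum_{d,j,r}\ \sum_{1\le m<N/2}\chi\,t(m,d,r)\,\Phi . \tag{4.5}$$
Here $\chi=0$ unless $n_1\ge n_2\ge m\ge\max r_l$, and in that case $1/\chi$ is the number of ways to select and rank three largest blocks. In particular $0\le\chi\le1$. If $n_1>n_2$ and $m>\max r_l$, then $\chi=\chi_d$, where $\chi_0=\frac12$ and $\chi_d=1$ for $d>0$.

Now $n!/(a)_n\sim\Gamma(a)n^{1-a}$ and $n/N\le1+d+|r|$. Lemma 4.1 with $d=0$ therefore gives, for all $n,d,r$,
$$n^{a+1}\Big(\frac2\varphi\Big)^n\sum_mJ^2t(m,d,r)\le c_1(a)(j+3)^2(1+d+|r|)^2\,\frac{(2a)^j\varphi^{-d-|r|}}{j!\prod r_l}. \tag{4.6}$$
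The right side is summable over $d,j,r$. Indeed $j\le|r|$, so the polynomial factors are absorbed on replacing $1/\varphi$ by some $x\in(1/\varphi,1)$, and
$$\sum_{d,j,r}\frac{(2a)^jx^{d+|r|}}{j!\prod r_l}=(1-x)^{-1-2a}.$$
Together with (2.2), (4.2), (4.4) and (4.5), this proves (i).

*Step 4: the risk on a fixed partition.* Suppose $\nu$ has a density. The event $\{\tau\ge2\}$ is observable, and on it $\mu$ is known. By (4.2),
$$\Delta_n=\min_{\hat F}E\big[\|\hat F-D_\mu\|^2;\tau=1\big]+O(n^a2^{-n}).$$
Given $(\mathcal Q,e)$, we have $\mu=\mu_e$, and $y$ has density $h_e$. The factor $2^{-\ell}$ in $h_e$ comes from the map $(\mu,z)\mapsto(\mu+z,\mu-z)$. The minimum above is thus $\sum_{\mathcal Q}V(\mathcal Q)$, where
$$V(\mathcal Q)=\int\min_{F'}\sum_eP_eh_e(y)\|F'-D_{\mu_e}\|^2\,dy .$$
Taking $F'=D_{\mu_{12}}$ shows that $V=0$ when $J\le2$, and that $V\le J^2P_{13}$ otherwise.

Fix $d$ and $r$, and let $n\to\infty$ with $m/n\to q$. By (4.3),
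$$\frac{P_{12}}{P_{13}}=\prod_{s=0}^{d-1}\frac{n_1+m+s}{m+s}\to\varphi^{2d},\qquad \frac{P_{23}}{P_{13}}=\prod_{s=n_2}^{n_1-1}\frac s{s+m}\le\Big(\frac n{n+m}\Big)^{n_1-n_2}\to0 .$$
The second limit uses $(n_1-n_2)/n\to1-3q>0$. If $e$ contains an index $l\ge4$, then eventually
$$P_e/P_{13}\le P_{1l}/P_{13}\le n_l/(n_1+n_l)\to0 .$$
Deleting all pairs other than $\{1,2\}$ and $\{1,3\}$ changes $V$ by at most the sum of the deleted $P_e$, which is $o(P_{13})$.

For two terms with weights $u,u'$, the minimum over $F'$ equals $uu'\|D_{\mu_{12}}-D_{\mu_{13}}\|^2/(u+u')$. The values $y_1,y_2,y_3$ have limiting frequencies $1-2q,q,q$. Their reflections about $\mu_{12}$ are $y_2,\ y_1,\ y_1+y_2-y_3$. Their reflections about $\mu_{13}$ are $y_3,\ y_1-y_2+y_3,\ y_1$. Hence $\|D_{\mu_{12}}-D_{\mu_{13}}\|^2\to\Lambda(y)$. Dominated convergence, with dominating function $h_{13}$, gives
$$\frac{V(\mathcal Q)}{P_{13}}\to I_{d,j}:=\int\frac{\varphi^{2d}h_{12}h_{13}}{\varphi^{2d}h_{12}+h_{13}}\,\Lambda\,dy . \tag{4.7}$$

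*Step 5: the limit.* Apply (4.5) with $\Phi=V/P_{13}\le J^2$. The limit (4.7) holds along every sequence with $m/n\to q$. So by Lemma 4.1 the term indexed by $(d,j,r)$, multiplied by $n^{a+1}(2/\varphi)^n$, tends to
$$\sqrt5\,\varphi\,\Gamma(a)\,\frac{(2a)^{j+2}\varphi^{-|r|}}{j!\prod r_l}\,\chi_d\,\varphi^{-d}I_{d,j}.$$
By (4.6), these limits may be summed. Each sum over $r_l$ contributes $-\log(1-1/\varphi)=2\log\varphi$. Interchanging $y_2$ and $y_3$ interchanges $h_{12}$ and $h_{13}$ and preserves $\Lambda$, so
$$\sum_{d\ge0}\chi_d\varphi^{-d}I_{d,j}=\tfrac12\int\Psi(h_{12},h_{13})\Lambda\,dy .$$
This yields (4.1).

The signed measure appearing in $\Lambda$ has first moment $y_2-y_3$. Under (P), therefore, $\Lambda$, $h_{12}$ and $h_{13}$ are positive almost everywhere, and $C>0$. ∎

The estimator $\hat\mu$ of Step 1 uses neither $\nu$ nor $f$. Under (P), the plug-in estimator $D_{\hat\mu}$ nevertheless has excess risk over $R_n^0$ of the optimal order.

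## 5. Risk Analysis of Ferguson's Estimator

Assume $A>0$, and put
$$E_n=\frac{R(\tilde F_n)}{R(F_n^*)},\qquad E_n^0=1+\frac{(a+1)(nB+a^2M)}{a(a+n)A},\qquad E_\infty=1+\frac{(a+1)B}{aA}.$$
Let $\rho(G)=\varphi/2=0.809\ldots$ if $G=\{\pm I\}$, and let $\rho(G)=\kappa/k\le2/3$ otherwise. Let $M_n$ be the Bayes risk for estimating $F_0(\cdot-\mu)$ from the location sample $Y_i=\mu+Z_i$, $i\le n$.

**THEOREM 5.1.** *Let $G$ be any nontrivial finite orthogonal group, let $F_0$ have a $G$-invariant density, and suppose $A>0$.*

*(i) For every prior $\nu$ on the center, $0\le E_n^0-E_n=O(n^s\rho(G)^n)$ for some $s=s(a,G)$. In particular $E_n\to E_\infty$. If the center is known, then $M=0$ and $E_n=E_n^0$.*

*(ii) Under (P), $(E_n^0-E_n)^{1/n}\to\rho(G)$. If in addition $G=\{\pm I\}$, then*
$$E_n=E_n^0-\{1+o(1)\}\,\frac{(a+1)E_\infty C}{aA}\,n^{-a}\Big(\frac\varphi2\Big)^n,$$
*with $C>0$ given by (4.1).*

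*(iii) Under (P), for each fixed $n\ge1$ we have $E_n>1$ and*
$$\lim_{a\to\infty}E_n=M/M_n\in(1,\infty).$$

PROOF. By Lemma 2.3, $E_n=E_n^0/(1+\Delta_n/R_n^0)$. Parts (i) and (ii) follow from Theorems 3.4 and 4.2, and from the fact that $\Delta_n=0$ when $\nu$ is degenerate.

For (iii), suppose $E_n=1$. Then $E\|\tilde F_n-F_n^*\|^2=0$, so by (P) the two estimators agree almost surely as measures. Now $\tilde F_n$ gives mass $n/(a+n)$ to the set of sample values. The mass which $D_\mu$ gives to this set is never larger, and it is almost surely smaller on the event $K=n$. Taking expectations contradicts $F_n^*=E[D_\mu\mid X]$. Hence $E_n>1$.

As $a\to\infty$, Lemma 2.3 gives $R_n^0\to0$ and $R(\tilde F_n)\to M$. Moreover $\|D_\mu-F_0(\cdot-\mu)\|\le n/(a+n)$ and $\Pr(K=n)\to1$. Given $K=n$, the pair $(\mu,X)$ has the law of $(\mu,Y)$. Hence $\Delta_n\to M_n$.

The posterior of $\mu$ given $Y$ has a density, and distinct translates of $F_0$ are distinct, so $M_n>0$. Also $M_n\le M_1\le M$. If $M_1=M$, then $E[F_0(t-\mu)\mid Y_1]$ is constant for $W$-almost every $t$. For such $t$,
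$$\operatorname{Var}F_0(t-\mu)=\operatorname{Cov}\big(F_0(t-\mu),\delta_{Y_1}(t)\big)=0 .$$
This gives $M=0$, a contradiction. ∎

For a known center, part (i) gives $E_n\to1$ as $a\to\infty$, as Hannum and Hollander found. Part (iii) shows that under (P) a large prior mass no longer protects Ferguson's estimator, because the Bayes estimator continues to learn the center.

**EXAMPLE 5.2.** Let $\ell=1$, let the center be known to be $0$, and put $u=\min(F_0,1-F_0)$. The variable $O_0(X_1)(t)$ has variance $u(t)\{1-2u(t)\}/2$. Thus
$$A=\tfrac12\int u(1-2u)\,dW,\qquad B=\tfrac12\int u\,dW .$$
For $W=F_0$ this gives
$$E_n=1+\frac{3n(a+1)}{a(a+n)} .$$
The limit differs from the one in Theorem 4.2(iii) of the 1981 report. The second moment in Lemma 4.1 of that report is the one for an unsymmetrized process. It assigns positive posterior variance to $F(0)$, whereas $F(0)=\frac12$ almost surely. We have not checked the later journal version, and we claim no novelty for the elementary known-center formula.

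**EXAMPLE 5.3.** For the group of $k\ge3$ rotations of the plane, Lemma 3.3(ii) gives $\kappa\ge2$. Circles with different centers meet in at most two points, so $\kappa=2$ and $\rho=2/k$. The bound $2/3$ is therefore attained at $k=3$.

For bivariate exchangeability, $k=2$ and Lemma 3.3(i) gives $\kappa=1$, so $\rho=1/2$.

For the Klein four group permuting the coordinates of $\mathbb R^4$, Lemma 3.3(i) gives $\kappa\le2$. Two elements $g_1,g_2$ of the group fix $v_0=(1,1,-1,-1)\in U$. They satisfy (3.1) with $\gamma_i=g_i$, $S=\langle\cdot,v_0\rangle v_0$ and $T=I-S$. Hence again $\rho=1/2$.

## References

Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2**, 1152–1174.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1**, 353–355.

Dalal, S. R. (1979a). Dirichlet invariant processes and applications to nonparametric estimation of symmetric distribution functions. *Stochastic Process. Appl.* **9**, 99–107.

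Dalal, S. R. (1979b). Nonparametric and robust Bayes estimation of location. In *Optimizing Methods in Statistics*, 141–166. Academic Press, New York.

Diaconis, P. and Freedman, D. (1986). On inconsistent Bayes estimates of location. *Ann. Statist.* **14**, 68–87.

Doss, H. (1984). Bayesian estimation in the symmetric location problem. *Z. Wahrsch. Verw. Gebiete* **68**, 127–147.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

Hannum, R. and Hollander, M. (1981). Robustness of Ferguson's Bayes estimator of a distribution function. FSU Statistics Report M595, Florida State University.

Hosseini, R. and Zarepour, M. (2018). Dirichlet invariant process for spherically symmetric distributions. arXiv:1807.11066.

Lo, S.-H. (1985). Estimation of a symmetric distribution. *Ann. Statist.* **13**, 1097–1113.

Yamato, H. (1986). Bayes estimates of estimable parameters with a Dirichlet invariant process. *Comm. Statist. Theory Methods* **15**, 2383–2390.
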